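# Repetitive Container Delivery Patterns in Liner Shipping: The Worst-Case Loss with Integer Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Liner shipping planning models route containers in the same way every week. Wang, Liu and Qu (2017) proved that this costs nothing when flows are continuous, and inferred from numerical evidence that it costs little when flows are integers. This paper bounds the worst-case cost in the integer model, both for identical patterns and for patterns that repeat after at most $N$ weeks. Suppose that every itinerary has at most $k$ legs and lasts at most $\Gamma$ weeks, and that every ship holds at least $E$ containers. The fraction of the optimal saving (relative to rejecting all cargo) that is lost is at most an absolute constant times

$$\min\Big\{1,\ \sqrt{\ln(1+k/E)/E},\ \Gamma/N\Big\}.$$

For every $k\ge 9$ and all positive integers $E,\Gamma,N$, we construct a network, of unrestricted size, that attains this bound up to an absolute constant factor. Hence, for $9\le k\le E$, periods of up to $\Gamma E/\sqrt k$ weeks improve the worst-case guarantee of an identical pattern by at most a constant factor. If $k$ is unrestricted, the worst-case loss is exactly $\min\{1,\Gamma/N\}$.

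**Key Words:** liner shipping planning; container delivery pattern; periodic integer program; worst-case analysis

## 1 Introduction

A liner company sails the same services every week, and its planning models usually assume the same demand every week. It is then convenient to route the containers identically every week as well. This is a restriction, because containers loaded in different weeks compete for space on the same ships.

Wang et al. (2017) examined what the restriction costs. Their main theorem states that, with continuous flows, an identical pattern has the same optimal long-run cost as general patterns. With integer flows, they gave an example in which a two-week cycle is strictly better. They concluded that the difference is negligible from the computations of Wang (2013), without bounding it. Their analysis also uses repetitive patterns, but does not quantify what a period of given length achieves.

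Two lines of earlier work yield upper bounds. The first rounds the continuous optimum. For itineraries of at most $k$ legs and capacities of at least $E$, iterated rounding (Beck and Fiala, 1981) loses a fraction $O(k/E)$. Randomized rounding with alterations (Bansal et al., 2012; Chekuri et al., 2020) loses $O(\sqrt{\ln(kE)/E})$. The recent proof of the Komlós conjecture (Guo et al., 2026; Karingula and Lovett, 2026), combined with the halving method of Lovász et al. (1986), lowers the first bound to $O(\sqrt k/E)$.

The second line concerns periodic optimization. Single-commodity periodic flows can be made integral at no long-run cost (Orlin, 1984), whereas general periodic integer programs are PSPACE-hard (Orlin, 1981). Packing problems of this type can be approximated by cutting the time axis into blocks (Marathe et al., 1998). With period $N$ and transit times of at most $\Gamma$ weeks, cutting loses a fraction $\Gamma/N$.

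These techniques leave open what the true loss is. A static integrality gap does not show that varying the pattern can recover that gap. Moreover, one might hope to pay the rounding loss only during the $\Gamma$ weeks in which a cycle is closed, which would give the product of the two bounds. We show that, for $k\ge9$, the worst-case loss has the order of their *minimum*:

$$\min\Big\{1,\ \sqrt{\ln(1+k/E)/E},\ \Gamma/N\Big\}.$$

The case $N=1$ is an integer counterpart of the theorem of Wang et al. (2017), with an error term of optimal order. The upper bound follows the techniques above. The main contribution is the matching lower bound for every period, for which we know of no earlier counterpart. It uses two ideas from complexity theory: the linearity test of Blum et al. (1993) and the expander replacement of Papadimitriou and Yannakakis (1991).

Section 2 describes the problem and Section 3 the models. Section 4 compares the models and states the theorems. Section 5 constructs the examples that prove the lower bounds, and Section 6 concludes.

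## 2 Container routing problem

### 2.1 Liner network and itineraries

We use the setting of Wang et al. (2017). Each service is a cyclic sequence of port calls with a fixed weekly schedule. A leg is a voyage between consecutive calls. Let $\mathcal L$ be the set of legs of all services, and let the integer $E_i$ be the capacity of the ships that sail leg $i$.

Each origin-destination (OD) pair $(o,d)\in\mathcal W$ has a given finite set $\mathcal H^{od}$ of itineraries, and $\mathcal H$ is the union of these sets. Put $\delta_i^{h\tau}=1$ if a container loaded on itinerary $h$ in week $t$ sails leg $i$ in week $t+\tau$, and $\delta_i^{h\tau}=0$ otherwise. We call $\tau$ the *delay* of leg $i$ on $h$. No itinerary uses a leg twice.

For positive integers $k,E,\Gamma$, let $\mathcal I(k,E,\Gamma)$ be the class of instances in which:

- every itinerary has at most $k$ legs;
- every capacity is at least $E$;
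- a container loaded in week $t$ arrives by the end of week $t+\Gamma$.

The numbers of ports, services and OD pairs are unrestricted.

### 2.2 Container delivery

The weekly demand of $(o,d)$ is a positive integer $q^{od}$. A rejected container costs $c^{od}$, and a container carried on $h$ costs $c_h$. Carrying a container on $h\in\mathcal H^{od}$ therefore saves $w_h=c^{od}-c_h$. We discard itineraries with $w_h\le0$.

If $OBJ(\cdot)$ is the minimum weekly cost of a model, its *saving* is

$$V(\cdot)=\sum_{(o,d)\in\mathcal W}c^{od}q^{od}-OBJ(\cdot).$$

When $c^{od}$ is the freight rate, $V$ is the weekly revenue net of handling costs.

## 3 Planning models with identical, repetitive and general patterns

Let $y_h^t\ge0$ be the number of containers loaded on $h$ in week $t$. The constraints for week $t$ are

$$\sum_{\tau=0}^{\Gamma}\sum_{h\in\mathcal H}\delta_i^{h\tau}y_h^{t-\tau}\le E_i\quad(i\in\mathcal L),\qquad \sum_{h\in\mathcal H^{od}}y_h^t\le q^{od}\quad((o,d)\in\mathcal W).\tag{1}$$

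### 3.1 Models with general patterns

Let $F(T)$ be the maximum of $\sum_{t=1}^T\sum_h w_hy_h^t$ over integer plans that satisfy (1) for $t=1,\dots,T$, with $y^t=0$ for $t\le0$. Model [General-Integer] has saving

$$V_{\rm GI}=\lim_{T\to\infty}F(T)/T.$$

The limit exists because $F$ is subadditive. Without integrality we obtain [General-Continuous], with saving $V_{\rm GC}$.

### 3.2 Models with identical and repetitive patterns

A plan of period $p$ satisfies (1) and $y^{t+p}=y^t$ for all $t\in\mathbb Z$. Let $V_N$ be the largest average weekly saving of an integer plan of period at most $N$. Thus $V_1$ is the saving of [Identical-Integer]. Its relaxation [Identical-Continuous] has saving $V_{\rm IC}$.

The worst-case loss is

$$\rho(k,E,\Gamma,N)=\sup\frac{V_{\rm GI}-V_N}{V_{\rm GI}},\tag{2}$$

where the supremum is over instances in $\mathcal I(k,E,\Gamma)$ with $V_{\rm GI}>0$.

## 4 Comparison between repetitive and general patterns

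The equality in the first lemma is Theorem 3 of Wang et al. (2017). We include a short proof for completeness.

**Lemma 1:** $V_1\le V_N\le V_{\rm GI}\le V_{\rm GC}=V_{\rm IC}$.

**Proof:** A periodic plan remains feasible when restricted to weeks $1,\dots,T$. This gives the inequalities and $V_{\rm IC}\le V_{\rm GC}$.

Conversely, take a feasible $T$-week plan and sum (1) over $t$. This shows that $T^{-1}\sum_{t=1}^{T-\Gamma}y^t$ is feasible for [Identical-Continuous]. The saving of the omitted $\Gamma$ weeks is bounded independently of $T$, so $V_{\rm GC}\le V_{\rm IC}$. □

### 4.1 Patterns with a long period

**Lemma 2:** $V_N\ge(1-\Gamma/N)V_{\rm GI}$.

**Proof:** Assume $N>\Gamma$. Divide weeks $1,\dots,T-\Gamma$ of an optimal $T$-week plan into blocks of $N-\Gamma$ weeks and a remainder of bounded length. As $T\to\infty$, the best block saves at least $(N-\Gamma)V_{\rm GI}-o(1)$.

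Follow this block by $\Gamma$ weeks without loading, and repeat. Different repetitions never use a leg in the same week, so the plan is feasible and has period $N$. □

### 4.2 Identical patterns

For $d>0$, put $\psi(d)=\sqrt{d\ln(1+k/d)}$. Both $\psi(d)/\sqrt d$ and $\psi(d)/d$ are decreasing.

We use Lemma 1.4 of Karingula and Lovett (2026), which simplifies the argument of Guo et al. (2026):

> Let $v_1,\dots,v_n$ be vectors, and let $\mathsf P$ be a finitely supported probability distribution on the same space, with mean $\mu$. Suppose that for each $j$ the total variation distance between $\mathsf P$ and its translate by $6v_j$ is at most $1/3$. Then there are signs $\sigma_j\in\{-1,1\}$ such that $\mu+\sum_j\sigma_jv_j$ lies in the convex hull of the support of $\mathsf P$.

We bound these distances by Fisher information, as in Smirnov and Vershynin (2026).

**Lemma 3:** There is an absolute constant $C_0$ with the following property. Let a $\{0,\pm1\}$ matrix have $n$ columns, each with at most $2k$ nonzero entries. Let its row $b_i$ have at most $d_i$ nonzero entries, where $d_i>0$. Then some $\sigma\in\{-1,1\}^n$ satisfies $|b_i\cdot\sigma|\le C_0\psi(d_i)$ for all $i$.

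**Proof:** Delete the zero rows. Write $s_+=\max\{s,0\}$ and

$$\chi(s)=\big(1-(2|s|-1)_+^3\big)_+^3.$$

This function is even, log-concave and twice continuously differentiable. It equals 1 on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. On $(-1,1)$, put $U=-\ln\chi$. Then $\chi U''=\chi'^2/\chi-\chi''$ is bounded by an absolute constant $K$ and vanishes on $[-1/2,1/2]$.

Let $D_i=C'\psi(d_i)$, where $C'^2\ge800$. Let $\xi\in\mathbb R^n$ have density

$$f(\xi)\propto e^{-|\xi|^2/200}\prod_i\chi(b_i\cdot\xi/D_i).$$

Since $\int\partial_j^2f=0$,

$$I_j:=\int_{f>0}\frac{(\partial_jf)^2}{f}=\frac1{100}+\sum_{i:\,b_{ij}\ne0}\frac{\mathbb E\,U''(b_i\cdot\xi/D_i)}{D_i^2}.\tag{3}$$

Integrating over the hyperplanes orthogonal to $b_i$ shows that $b_i\cdot\xi$ has density proportional to $\chi(s/D_i)G(s)$, where

$$G(s)=e^{-s^2/(200|b_i|^2)}Q(s).$$

Here $Q$ is even, and it is log-concave because it is a marginal of a log-concave function (Prékopa, 1973). Thus $Q$ is nonincreasing on $s\ge0$. As $|b_i|^2\le d_i$, we obtain, for $s\ge0$,

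$$G(s+D_i/2)\le e^{-D_i^2/(800d_i)}G(s)\le\frac{G(s)}{1+k/d_i}.$$

Consequently,

$$\mathbb E\,U''(b_i\cdot\xi/D_i)\le K\,\frac{\int_{D_i/2}^{D_i}G}{\int_0^{D_i/2}G}\le\frac K{1+k/d_i}.$$

Since $(d_i+k)\ln(1+k/d_i)\ge k$, each term of the sum in (3) is at most $K/(C'^2k)$. A large absolute $C'$ therefore gives $I_j<1/81$. The total variation distance between $f$ and its translate by 6 in coordinate $j$ is then at most $3\int|\partial_jf|\le3\sqrt{I_j}<1/3$.

Condition $\xi$ on a centered cube so large that these distances stay below $1/3$. Then round it to the nearest point of a fine grid containing $\mathbb Z^n$. Rounding commutes with integer translations, so it does not increase the distances. The resulting distribution has finite support and mean zero. For a fine enough grid, its support satisfies $|b_i\cdot\xi|\le2D_i$ for all $i$. Apply the quoted lemma to the coordinate vectors, and take $C_0=2C'$. □

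The next proof is the halving method of Lovász et al. (1986).

**Lemma 4:** $V_1\ge\big(1-3C_0\psi(E)/E\big)V_{\rm IC}$.

**Proof:** Assume $\theta=3C_0\psi(E)/E<1$. Give each OD pair a dummy itinerary, with no legs and no saving, for its rejected containers. Multiply an optimal continuous pattern by $1-\theta$, round it down to multiples of $2^{-J}$, and put the remaining demand on the dummies. The load of leg $i$ is at most

$$(1-\theta)E_i\le E_i-3C_0\psi(E_i).$$

For $j=J,\dots,1$, suppose that $2^jy$ is integral and all loads are within capacity. The entries of $2^jy$ for one OD pair have an even sum, so its odd entries can be paired. For each pair, form the difference of the two leg-incidence vectors. These columns have at most $2k$ nonzero entries. Row $i$ has at most $2^jE_i$ nonzero entries, because each paired itinerary carries at least $2^{-j}$.

In each pair, move $2^{-j}$ from one itinerary to the other according to the signs of Lemma 3. Reverse all signs if necessary, so that the saving does not decrease. Now $2^{j-1}y$ is integral and nonnegative. The load of leg $i$ has risen by at most

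$$2^{-j}C_0\psi(2^jE_i)\le2^{-j/2}C_0\psi(E_i).$$

Since $\sum_{j\ge1}2^{-j/2}<3$, the loads stay within capacity throughout. The final pattern is integral. Letting $J\to\infty$ proves the lemma. □

### 4.3 The worst-case loss

Define

$$g=g(k,E)=\min\Big\{1,\sqrt{\ln(1+k/E)/E}\Big\}.$$

For $k\le E$, this is of order $\sqrt k/E$. Lemmas 1, 2 and 4 prove the upper bounds in the next two theorems. The lower bounds are proved in Sections 5.5 and 5.2, respectively.

**Theorem 1:** There are absolute constants $c,C>0$ such that, for all positive integers $E,\Gamma,N$ and all $k\ge9$,

$$c\min\{g,\Gamma/N\}\le\rho(k,E,\Gamma,N)\le\min\{Cg,\Gamma/N\}.\tag{4}$$

The upper bound holds for every $k\ge1$. The lower bound holds on an instance with all $c_h=0$ and all $c^{od}=1$ in which a general integer plan carries the entire demand.

**Theorem 2:** For all positive integers $E,\Gamma,N$,

$$\sup_k\rho(k,E,\Gamma,N)=\min\{1,\Gamma/N\}.$$

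Inequality (4) implies that the period needed for a prescribed accuracy has a threshold.

**Corollary 1:** Let $k\ge9$ and $0<\varepsilon<1$. Let $N_\varepsilon$ be the least $N$ with $\rho(k,E,\Gamma,N)\le\varepsilon$. If $\varepsilon\ge Cg$, then $N_\varepsilon=1$. If $\varepsilon<cg$, then $c\Gamma/\varepsilon\le N_\varepsilon\le\lceil\Gamma/\varepsilon\rceil$.

## 5 Examples

In this section all $c_h=0$ and all $c^{od}=1$, so the saving is the number of containers carried.

### 5.1 Networks with prescribed delays

**Lemma 5:** Suppose we are given finitely many *main legs*, with integer capacities of at least $E$, and finitely many OD pairs with their demands. Let each itinerary be specified by at most $m$ distinct main legs, each with a delay in $\{0,\dots,\Gamma\}$. These data are realized by an instance in $\mathcal I(2m+1,E,\Gamma)$ in which all other capacity constraints are redundant.

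**Proof:** Give each main leg its own two-port service, whose return leg is unused. Schedule the main legs in disjoint closed time intervals in the interior of the week. Give each OD pair two new ports.

Order the main legs of an itinerary by delay, and within a delay by time of week. Join the origin, these legs and the destination by at most $m+1$ two-port feeder services used only by that itinerary. The first feeder leaves in the loading week, and each feeder sails during the gap before the next main leg. The last one arrives in the week of the last main leg.

Choose the return voyages so that all rotations take whole weeks. Give each feeder a capacity of $E$ plus the total weekly demand. □

### 5.2 An example with loss approaching $\min\{1,\Gamma/N\}$

**Example 1:** Fix integers $P>N$ and $M>E$. Take OD pairs indexed by $(j,s)\in\mathbb Z_P\times\{1,\dots,M\}$, each with demand 1 and one itinerary. Consider every choice of $E+1$ distinct pairs $(j_l,s_l)$ and delays $\tau_l\in\{0,\dots,\Gamma\}$ such that the residues $j_l+\tau_l$ are not all equal. For each choice, create a main leg of capacity $E$ that these pairs use with these delays. Apply Lemma 5.

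A container of pair $(j,s)$ loaded in week $t$ has *phase* $j-t\bmod P$. The capacities forbid exactly one thing: loading, within $\Gamma+1$ consecutive weeks, $E+1$ containers of distinct pairs whose phases are not all equal. Carrying all containers of phase 0 is feasible, so $V_{\rm GI}\ge M$.

Now take an integer plan of period $p\le N$. Call a week *busy* if more than $E$ containers are loaded in it. All containers of a busy week have the same phase, so there are at most $M$ of them. Two busy weeks at most $\Gamma$ apart also have the same phase. Otherwise, one container from the first week and $E$ containers of other pairs from the second would be forbidden.

If week $t$ is busy, then week $t+p$ is busy with a different phase, because $0<p<P$. Hence at least $\Gamma$ weeks between them are not busy. Whether or not a busy week exists, it follows that

$$V_N\le E+M\max\{0,1-\Gamma/N\}.$$

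Letting $M\to\infty$ proves Theorem 2. □

In this example, $k$ grows with $E$, $\Gamma$, $N$ and $M$. The rest of the section keeps $k$ fixed. Let $k\ge9$ and $r=\lfloor(k-7)/2\rfloor$, so that $r\ge1$ and $2r+7\le k\le10r$.

### 5.3 From linear tests to liner networks

A *test system* has finitely many variables and a finite list of tests. Each variable $v$ has an integer range $R_v$, with $1\le R_v\le E$. An assignment gives it an integer value $v^t\in[0,R_v]$ in every week $t\in\mathbb Z$.

A *test* has at most five inputs and at most $E$ auxiliary bits of its own. Each input names a variable $v$ and a delay $\tau\in\{0,\dots,\Gamma\}$, and has value $v^{t-\tau}$ in week $t$. Different inputs may name the same variable. The test consists of at most $r$ linear equations in its inputs and bits, with coefficients in $\{0,\pm1\}$ and integer right-hand sides.

The *violation* of a test in a week is its largest absolute residual, minimized over the 0/1 values of its bits. The *mean violation* of a periodic assignment is the average over tests and weeks.

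We use a standard fact about expanders (Bollobás, 1988). There is an absolute constant $\eta\in(0,1]$ such that, on every sufficiently large even number of vertices, some 3-regular graph has at least $\eta|X|$ edges leaving each set $X$ of at most half the vertices. Summing over level sets shows that integers $y_\alpha$ on its vertices, with median $\bar y$, satisfy

$$\eta\sum_\alpha|y_\alpha-\bar y|\le\sum_{\text{edges }\alpha\alpha'}|y_\alpha-y_{\alpha'}|.\tag{5}$$

**Lemma 6:** Suppose that some periodic assignment has mean violation zero, and that every assignment of period at most $N$ has mean violation at least $\gamma$. Then there is an instance in $\mathcal I(k,E,\Gamma)$ in which a periodic integer plan carries all demand, and

$$\frac{V_{\rm GI}-V_N}{V_{\rm GI}}\ge\frac{\eta\gamma}{92E}.$$

**Proof:** *OD pairs.* Repeat the list of tests so that each variable is named by a large even number of inputs. This does not change mean violations. Let $M$ be the resulting number of tests.

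For each input or bit $\alpha$ of each test, create an OD pair with two itineraries, $\alpha^+$ and $\alpha^-$. Its demand $R_\alpha$ is the range of the named variable, or 1 for a bit. Write $y_\alpha^t$ for the number loaded on $\alpha^+$ in week $t$.

Place an expander on the inputs naming each variable. For each edge $\alpha\alpha'$, add an *equality test* $y_\alpha^t-y_{\alpha'}^t=0$ on these two existing OD pairs. There are at most $15M/2$ equality tests.

*Main legs.* For each equation $\sum_\alpha\lambda_\alpha y_\alpha=b$ of an original test or an equality test, create two main legs. The first is used by $\alpha^+$ when $\lambda_\alpha=1$ and by $\alpha^-$ when $\lambda_\alpha=-1$. The second is used by the opposite itineraries. An input has its prescribed delay on the legs of its original test. All other delays are zero.

For each test of either kind, add two filler OD pairs, each with demand $E$ and one itinerary. One filler uses all first legs of the test, and the other uses all second legs.

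For an equation, let $R^\pm$ be the sum of $R_\alpha$ over those $\alpha$ with $\lambda_\alpha=\pm1$. If all demand is carried, its two legs have loads

$$E+R^-+\sum_\alpha\lambda_\alpha y_\alpha\qquad\text{and}\qquad E+R^+-\sum_\alpha\lambda_\alpha y_\alpha,$$

with each $y_\alpha$ taken in the appropriate week. Set their capacities to $E+R^-+b$ and $E+R^+-b$. Both are at least $E$, because the equation has a solution within the ranges.

Each itinerary has at most $r+3$ main legs, so Lemma 5 gives an instance in $\mathcal I(k,E,\Gamma)$. The assignment with zero violation gives a periodic plan that carries all demand. Therefore $V_{\rm GI}$ equals the total weekly demand, and

$$V_{\rm GI}\le M(5E+E+2E)+\tfrac{15}2M\cdot2E=23ME.$$

*Short periods.* Let an integer plan of period at most $N$ reject $\Delta$ containers per week on average. Complete it by putting every rejected container on its itinerary $\alpha^-$ or on its filler itinerary. This leaves every $y_\alpha^t$ unchanged.

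In the completed plan, the absolute residual of an equation equals the overload of one of its legs. Hence the largest residual of a test is at most the number of containers restored to its OD pairs in the relevant loading weeks. Each OD pair belongs to at most four tests. Thus the largest residuals, summed over all tests of both kinds, average at most $4\Delta$ per week.

Define $v^t$ as the lower median of $y_\alpha^t$ over the inputs naming $v$. This assignment has period at most $N$. Replacing the inputs of a test by their medians changes each residual by at most the sum of the changes in those inputs. By (5), the total violation of the $M$ original tests averages at most $4\Delta/\eta$ per week. Hence $\Delta\ge\eta M\gamma/4$, and the claim follows. □

### 5.4 A test that penalizes splitting a shipment

**Lemma 7:** There are an integer $n\in[1,E]$ and a number $\omega$ with $c_1gE\le\omega\le n$, where $c_1>0$ is an absolute constant, for which the following holds. Some test with a single input $u$ of range $n$ has violation $\beta(u)$ satisfying

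$$\beta(0)=\beta(n)=0,\qquad\beta(u)\ge\frac\omega n\min\{u,n-u\}.$$

**Proof:** Note that $gE\le\min\{E,\sqrt k\}$. If $E=1$ or $r<200$, this is bounded by an absolute constant. In that case take $n=\omega=1$, one bit $x_1$, and the equation $x_1-u=0$.

Otherwise, let $n$ be the largest even integer not exceeding $\min\{E,r/100\}$. Let $m$ be the largest integer with

$$m\le n/2,\qquad3n\cdot11^m\le r-1.$$

Then $m\ge1$. Use bits $x_1,\dots,x_n$ and the equation $\sum_jx_j-u=0$. Choose $r-1$ further equations independently, as follows. Take a uniformly random perfect matching of the bits and independent uniform signs, and require

$$Z(x):=\sum_{\text{matched }j,j'}\pm(x_j-x_{j'})=0.$$

Constant bit vectors show that $\beta(0)=\beta(n)=0$.

Fix $x$ with $s$ ones, and put $\mu=\min\{s,n-s\}$. Call a matched pair *mixed* if its bits differ. The number of mixed pairs is at most $\mu$ and has mean $s(n-s)/(n-1)\ge\mu/2$. It is therefore at least $\mu/4$ with probability at least $1/3$.

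Before revealing the signs, divide the pairs into $m$ groups of at most $n/m$ pairs. A group with $l$ mixed pairs contributes a symmetric sum with second moment $l$ and fourth moment at most $3l^2$. By the Paley–Zygmund inequality, with probability at least $3/32>1/11$ this sum is at least

$$\tfrac12\sqrt l\ge\tfrac12\,l\sqrt{m/n}.$$

The groups are independent given the matching. Hence $Z(x)\ge(\mu/8)\sqrt{m/n}$ with probability at least $11^{-m}/3$. The probability that this fails for all $r-1$ equations is at most $e^{-n}$. As $2^ne^{-n}<1$, one choice of equations works for every $x$.

For that choice, and for bits $x$ attaining $\beta(u)$,

$$\min\{u,n-u\}\le\mu+|s-u|\le9\sqrt{n/m}\,\beta(u).$$

Thus we may take $\omega=\sqrt{mn}/9\le n$.

It remains to bound $\omega$ from below. If $k\le E$, then $n$ is of order $k$, so $\omega$ is at least a constant times $\sqrt k\ge gE$. If $k>E$, then $n$ is of order $E$, and $m$ is at least a constant times $\min\{E,\ln(1+k/E)\}$. In both cases $\omega\ge c_1gE$. □

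### 5.5 An example attaining the bound in Theorem 1

The example is a clock whose state cannot recur within $N$ weeks. One group of tests checks the state every week. Another copies it onto shipments of order $E$ containers, and a third moves it forward in time. A plan with a short period must either fail the weekly checks persistently or pay for resetting the large shipments.

**Example 2:** Take $n$ and $\omega$ from Lemma 7. Put $J=\lfloor E/n\rfloor$ and $A=Jn$, so that $E/2\le A\le E$. Let $P>N$ be a power of two. Let $\Omega=\mathbb F_2^P$, with coordinates indexed by $\mathbb Z_P$. Write $\mathbf 1$ for its all-ones vector, and $S$ for the rotation $(Sa)_l=a_{l-1}$.

For $a,b\in\Omega$ and $1\le j\le J$, take variables $u_a$ and $v_{ab}$ of range $n$, and $z_{a,j}$ of range $A$. Write $z_{a,0}=0$ and $z_a=z_{a,J}$. There are six families of tests:

1. the test of Lemma 7 on each $u_a^t$;
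2. the test of Lemma 7 on each $v_{ab}^t$;
3. $u_a^t+u_b^t+u_{a+b}^t-v_{ab}^t-v_{ab}^t=0$, for all $a,b$;
4. $u_a^t+u_{a+\mathbf 1}^t=n$, for all $a$;
5. $z_{a,j}^t-z_{a,j-1}^t-u_a^t=0$, for all $a,j$;
6. $z_{S^\tau a}^t-z_a^{t-\tau}=0$, for all $a$ and $1\le\tau\le\Gamma$.

Repeat each family uniformly so that all six have the same number of tests.

*An assignment with zero violation.* Regard the coordinate $a_{t\bmod P}$ as the integer 0 or 1, and set

$$u_a^t=n\,a_{t\bmod P},\qquad v_{ab}^t=\tfrac12(u_a^t+u_b^t+u_{a+b}^t),\qquad z_{a,j}^t=j\,u_a^t.$$

All $u_a^t$ and $v_{ab}^t$ lie in $\{0,n\}$, and all tests hold. This assignment has period $P$.

*Decoding an assignment with a short period.* Take an assignment of period $p\le N$ and mean violation $\gamma$. Put $\varepsilon=6\gamma/\omega$. Below, $\mathbb E$ denotes the average over $t\in\mathbb Z_p$ and $a,b\in\Omega$. Each family has mean violation at most $6\gamma\le\varepsilon n$.

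Write $\|u\|=\min\{u,n-u\}$. Families 1 and 2 give

$$\mathbb E\|u_a^t\|\le\varepsilon n,\qquad\mathbb E\|v_{ab}^t\|\le\varepsilon n.$$

Let $f^t(a)\in\{0,1\}$ be the nearest integer to $u_a^t/n$, with ties rounded down. Define

$$\pi_t=\Pr_{a,b}\big[f^t(a)+f^t(b)+f^t(a+b)\text{ is odd}\big],\qquad\pi_t'=\Pr_a\big[f^t(a)=f^t(a+\mathbf 1)\big].$$

When the first event occurs, $n$ is at most the violation of the corresponding test in family 3 plus $\|u_a^t\|+\|u_b^t\|+\|u_{a+b}^t\|+2\|v_{ab}^t\|$. Hence $\mathbb E\pi_t\le6\varepsilon$. In the same way, family 4 gives $\mathbb E\pi_t'\le3\varepsilon$.

We now use the Fourier analysis of the linearity test (Bellare et al., 1996). Let $\hat\varphi(\ell)$ be the Fourier coefficients of $\varphi=(-1)^{f^t}$, indexed by the linear maps $\ell:\Omega\to\mathbb F_2$. Fourier expansion and Parseval's identity give

$$1-2\pi_t=\sum_\ell\hat\varphi(\ell)^3\le\max_\ell\hat\varphi(\ell).$$

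So some linear $\ell$ differs from $f^t$ on at most a fraction $\pi_t$ of $\Omega$. If $\ell(\mathbf 1)=1$, set $\ell^t=\ell$. If $\ell(\mathbf 1)=0$, then $2\pi_t+\pi_t'\ge1$, and we let $\ell^t$ be any linear map with $\ell^t(\mathbf 1)=1$. In both cases,

$$\ell^t(\mathbf 1)=1,\qquad\Pr_a\big[f^t(a)\ne\ell^t(a)\big]\le2\pi_t+\pi_t'.$$

Summing family 5 over $j$ gives $\mathbb E|z_a^t-Ju_a^t|\le\varepsilon A$. Also, $\mathbb E|Ju_a^t-Af^t(a)|\le\varepsilon A$. Together with the last display, these give

$$\mathbb E\,|z_a^t-A\ell^t(a)|\le17\varepsilon A.\tag{6}$$

*The cost of closing the cycle.* For $\tau\in\mathbb Z$, put

$$D(\tau)=\mathbb E\,|z_{S^\tau a}^{t+\tau}-z_a^t|.$$

Since $\ell^t(\mathbf 1)=1$, the map $\ell^t$ is the sum of an odd number of coordinates. A set of coordinates invariant under rotation by $p$ is a union of cosets of a nontrivial subgroup of $\mathbb Z_P$. Such a set has even size, because $P$ is a power of two. Thus $\ell^t\circ S^p$ and $\ell^t$ are distinct linear maps, and they differ on exactly half of $\Omega$. Using $z^{t+p}=z^t$ and (6), we obtain

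$$D(p)\ge A/2-34\varepsilon A.\tag{7}$$

On the other hand, the map $(t,a)\mapsto(t+1,Sa)$ permutes $\mathbb Z_p\times\Omega$. Hence $D$ is even and subadditive, with $D(0)=0$. Family 6 gives

$$\frac1\Gamma\sum_{\tau=1}^\Gamma D(\tau)\le6\gamma.$$

For $1\le s\le\Gamma$, average the inequality $D(s)\le D(\tau)+D(|s-\tau|)$ over $\tau=1,\dots,\Gamma$. Each value of $|s-\tau|$ occurs at most twice, so $D(s)\le18\gamma$. Writing $p$ as a sum of $\lceil p/\Gamma\rceil$ such integers $s$ gives

$$D(p)\le18\gamma\lceil N/\Gamma\rceil.\tag{8}$$

If $\varepsilon\ge1/136$, then $\gamma\ge\omega/816$. Otherwise, (7) and (8) give $\gamma\ge A/(72\lceil N/\Gamma\rceil)$. Every assignment of period at most $N$ therefore satisfies

$$\frac\gamma E\ge\min\Big\{\frac{c_1g}{816},\ \frac1{288},\ \frac{\Gamma}{288N}\Big\}.$$

Since $g\le1$, Lemma 6 turns this system into an instance whose loss is at least $c\min\{g,\Gamma/N\}$, for an absolute constant $c>0$. This proves Theorem 1. □

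## 6 Conclusions

With continuous flows, an identical weekly pattern loses nothing. With integer flows and $k\ge9$, the worst-case fraction of the saving lost by patterns of period at most $N$ is of order $\min\{1,\sqrt{\ln(1+k/E)/E},\Gamma/N\}$. If $k$ is unrestricted, it is exactly $\min\{1,\Gamma/N\}$.

In the range $9\le k\le E$, these results support the use of identical patterns in two ways. An identical pattern loses $O(\sqrt k/E)$, however large the network is. To improve that guarantee by more than a constant factor, a planner must accept periods beyond $\Gamma E/\sqrt k$ weeks.

The constants in Theorem 1 have not been optimized, and its lower bound is not proved here for $k\le8$. The worst-case networks are artificial, and the size of Example 2 is exponential in $N$. Short cycles may therefore still be valuable on a particular network.
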